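# KM theorems without summability for operators of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of the perturbed Krasnoselski-Mann (KM) iteration is usually obtained by assuming that the perturbations are summable. We ask when it is enough that some point be a limit of fixed points of the perturbed operators. In $R^n$, with relaxation parameters bounded away from 1, we prove that this is enough if the increments of all the operators are given by matrices from one polytope of nonexpansive matrices. For classes of operators defined by symmetric matrices $M$, we find the exact condition: the matrices $I-M$ must be nonnegative combinations of finitely many fixed matrices $aa^T$. As an application, the perturbed CQ algorithm with the usual step size converges for nonempty polyhedra with fixed normals, however slowly their right-hand sides converge, and whether or not the problem is consistent. We also treat proximal point, projection and Douglas-Rachford methods.

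**Key words:** fixed point, nonsummable perturbation, products of matrices, variational inequality, split feasibility problem, convex feasibility problem

## 1 Introduction and preliminary

When the data of a fixed point problem are only approximately known, the KM iteration uses a different nonexpansive operator at each step:

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kN_kx^k,\qquad \alpha_k\in[0,1],\quad k=0,1,\cdots \tag{1.1}$$

Yang and Zhao [27] study this scheme under two alternative hypotheses. Either all the $N_k$ have the same fixed points, or they approach an operator $N$ so fast that

$$\sum_k\alpha_k\sup_{\|x\|\le\rho}\|N_kx-Nx\|<+\infty\quad\text{for every }\rho>0. \tag{1.2}$$

They use (1.2) for projection and CQ algorithms in which the constraint sets are approximated. Conditions of this kind have become standard [9, 26], and have integral counterparts in continuous time [2]. For constant $\alpha_k>0$, condition (1.2) already excludes errors of size $1/k$.

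We ask for which operators both hypotheses can be replaced by

$$d(z,\operatorname{Fix}N_k)\to0\quad\text{for some point } z, \tag{1.3}$$

where $d$ is the distance from a point to a set and $d(z,\emptyset)=+\infty$. Condition (1.3) says only that exact solutions of the successive problems can be chosen to converge. The question is whether one KM step per problem then converges too.

In general it does not. De Bernardi and Miglierina [10] show that alternating projections onto convergent sequences of sets can be unbounded in the plane. They prove convergence without a rate when the limiting intersection has interior points, and in certain cases where it is a single point. Under regularity assumptions they obtain convergence of the distance to the solution set [11].

Our answer concerns $R^n$ and $\sup_k\alpha_k<1$. Theorem 2.1 shows that (1.3) suffices for families of *finite type* (Definition 1.1). These need not be piecewise affine, and their fixed point sets may be unbounded or may jump. Theorem 2.2 gives the exact condition under which a parametrized family of finite type tolerates every vanishing perturbation of its parameter. Theorem 2.3 determines all sets of symmetric matrices that define a class for which (1.3) suffices.

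The closest earlier work is the following. Products of projections onto finitely many affine subspaces have bounded orbits [1, 19]. Bauschke and Tung extend this to finitely many polyhedra [4] and, under regularity, to closed affine subspaces of Hilbert space [5]. Reem and Censor [20] allow summable errors. For unrelaxed projections onto polyhedra with fixed normals, our estimate (2.1) is essentially contained in the theory of the Skorokhod problem and the sweeping process [12, 17]. Reduction to finitely many matrices and duality arguments also occur in that theory [13, 17], and Lemma 1.3 below is known. To our knowledge, the results for general nonlinear operators under (1.3) and the characterization in Theorem 2.3 are new.

All norms are Euclidean. An operator is *nonexpansive* (*ne*) if it is 1-Lipschitz. It is *averaged* (*av*), or $\theta$-*av*, if it equals $(1-\theta)I+\theta N$ with $N$ *ne* and $0<\theta<1$. We write $P_C$ for the projection onto a closed convex set $C$.

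**Definition 1.1** *Let $\mathcal M$ be a set of matrices of norm at most 1. An operator $N$ on $R^n$ is of type $\mathcal M$ if, for all $x,y$, there is $M$ in the closed convex hull of $\mathcal M$ with*

$$Nx-Ny=M(x-y).$$

*A family of operators is of finite type if all its members are of type $\mathcal M$ for one finite set $\mathcal M$.*

Such operators are *ne*. We use two groups of standard facts.

**Lemma 1.1** [3, 7] *A composition of av operators is av. If $T$ is $\theta$-av on $R^n$, then $T^kx$ converges to a fixed point when one exists, and is unbounded otherwise. For $p\in\operatorname{Fix}T$,*

$$\|Tx-p\|^2\le\|x-p\|^2-\tfrac{1-\theta}{\theta}\|x-Tx\|^2. \tag{1.4}$$

**Lemma 1.2** *Fix a matrix $D$ and put $C(b)=\{x:Dx\le b\}$. The set of $b$ with $C(b)\neq\emptyset$ is closed. There is $\kappa$ such that, for $b,b'$ in this set:*

*(i)* [16] *the Hausdorff distance between $C(b)$ and $C(b')$ is at most $\kappa\|b-b'\|$;*

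*(ii)* [28] *$\|P_{C(b)}x-P_{C(b')}x\|\le\kappa\|b-b'\|$ for all $x$;*

*(iii)* [18] *if $z$ minimizes a linear function on $C(b)$, this function has a minimizer on $C(b')$ within $\kappa\|b-b'\|$ of $z$.*

The next lemma belongs to the theory of paracontracting matrices [25]; see [15] for relaxed projections. We include a proof, part of which is used again later.

**Lemma 1.3** *Let $\mathcal S$ be a finite set of av matrices. There is $L$ such that every sequence $\xi^{k+1}=S_k\xi^k$ with $S_k\in\operatorname{conv}(\mathcal S\cup\{I\})$ has length*

$$\sum_k\|\xi^{k+1}-\xi^k\|\le L\|\xi^0\|.$$

*Proof.* First let all $S_k\in\mathcal S$. We use induction on the number $m$ of matrices, the empty case being trivial. Let $L'$ be a constant valid for all proper subsets of $\mathcal S$. For $\mathcal T\subset\mathcal S$, let $V(\mathcal T)$ be the common fixed space of $\mathcal T$. By (1.4) and linear algebra, there are $c,\mu>0$ such that, for $S\in\mathcal S$ and nonempty $\mathcal T\subset\mathcal S$,

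$$\|S\xi\|^2\le\|\xi\|^2-c\|\xi-S\xi\|^2,\qquad d(\xi,V(\mathcal T))\le\mu\max_{T\in\mathcal T}\|\xi-T\xi\|.$$

A matrix of norm at most 1 has the same fixed vectors as its transpose. Hence $V(\mathcal S)^\perp$ is invariant, and we may assume that it contains $\xi^0$.

Cut the sequence into consecutive minimal blocks in which all $m$ matrices occur, with possibly one incomplete block at the end. Suppose a complete block leads from $\eta$ to $\eta'$, and put $\Delta^2=(\|\eta\|^2-\|\eta'\|^2)/c$. Each of its steps has length at most $\Delta$.

List the matrices as $T_1,\dots,T_m$ in order of first appearance, and put $r_j=\max_{i\le j}\|\eta-T_i\eta\|$. Then $r_1\le\Delta$. Until $T_{j+1}$ is used, the distance to each point of $V(\{T_1,\dots,T_j\})$ does not increase, so the iterates stay within $2\mu r_j$ of $\eta$. Therefore

$$\|\eta-T_{j+1}\eta\|\le\Delta+4\mu r_j.$$

It follows that $\|\eta\|\le\mu r_m\le C\Delta$, with $C$ depending only on $\mathcal S$. Thus $\|\eta'\|\le q\|\eta\|$ for a fixed $q<1$. Before its last step the block uses a proper subset of $\mathcal S$, so its length is at most $(L'+2)\|\eta\|$. The same bound holds for an incomplete block. We can take $L=(L'+2)/(1-q)$.

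Now let $\ell(\xi)$ be the supremum of the lengths of finite sequences starting at $\xi$ with matrices in $\mathcal S$. It is a seminorm, $\ell(\xi)\le L\|\xi\|$, and

$$\|\xi-S\xi\|+\ell(S\xi)\le\ell(\xi) \tag{1.5}$$

for $S\in\mathcal S\cup\{I\}$. The left side is convex in $S$, so (1.5) holds on the convex hull. Summing along the sequence completes the proof. □

Section 2 contains the three general theorems. Section 3 applies them to the four problems considered in [27], and section 4 discusses their limits.

## 2 KM theorems without summability

In the first theorem, the largest error takes the place of the sum of the errors.

**Theorem 2.1** *Let $\mathcal M$ be a finite set of matrices of norm at most 1, and let $0<\bar\alpha<1$. There is $K=K(\mathcal M,\bar\alpha)$ such that the following hold for (1.1) whenever all $N_k$ are of type $\mathcal M$ and $\alpha_k\le\bar\alpha$.*

*(i) For every $z\in R^n$ and $m<k$,*

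$$\|x^k-z\|\le\|x^m-z\|+K\max_{m\le l<k}d(z,\operatorname{Fix}N_l). \tag{2.1}$$

*(ii) Under (1.3), $\{x^k\}$ converges to a point $\bar x$, and for every $\delta>0$*

$$\sum_{k:\ \|\bar x-N_k\bar x\|\ge\delta}\alpha_k<+\infty. \tag{2.2}$$

*If also $\sum_k\alpha_k=+\infty$, then $\bar x$ is a fixed point of a cluster operator of $\{N_k\}$, that is, of the pointwise limit of a subsequence.*

*Proof.* (i) We may assume that the sets $\operatorname{Fix}N_l$ involved are nonempty. Let $y^l$ be the point of $\operatorname{Fix}N_l$ nearest to $z$. Choose $M_l\in\operatorname{conv}\mathcal M$ with $N_lx^l-y^l=M_l(x^l-y^l)$, and put $S_l=(1-\alpha_l)I+\alpha_lM_l$. Then

$$x^{l+1}-z=S_l(x^l-z)+(I-S_l)(y^l-z).$$

Hence $x^k-z=\xi^k+e^k$, where

$$\xi^k=S_{k-1}\cdots S_m(x^m-z),\qquad e^k=\sum_{l=m}^{k-1}S_{k-1}\cdots S_{l+1}(I-S_l)(y^l-z). \tag{2.3}$$

For a unit vector $w$, define backwards $w^k=w$ and $w^l=S_l^Tw^{l+1}$. We obtain

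$$\langle w,e^k\rangle=\sum_{l=m}^{k-1}\langle w^{l+1}-w^l,\;y^l-z\rangle. \tag{2.4}$$

Each $S_l$ lies in $\operatorname{conv}(\mathcal S\cup\{I\})$, where $\mathcal S=\{(1-\bar\alpha)I+\bar\alpha M:M\in\mathcal M\}$. The members of $\mathcal S$ and their transposes are *av*. Let $K>0$ be a constant of Lemma 1.3 for the transposes. Then $\sum_l\|w^{l+1}-w^l\|\le K$, so $\|e^k\|\le K\max_l\|y^l-z\|$. Since $\|\xi^k\|\le\|x^m-z\|$, (2.1) follows.

(ii) For large $m$ put $\varepsilon_m=\sup_{l\ge m}\|y^l-z\|$, so that $\varepsilon_m\to0$. With $m$ fixed, $\{\xi^k\}$ has finite length by Lemma 1.3, and $\|e^k\|\le K\varepsilon_m$. Therefore

$$\limsup_{k,k'\to\infty}\|x^k-x^{k'}\|\le2K\varepsilon_m.$$

As $m$ is arbitrary, $\{x^k\}$ converges to some $\bar x$.

Given $\delta$, fix $m$ with $2(K+1)\varepsilon_m\le\delta/4$. From $x^k-N_kx^k=(I-M_k)(x^k-y^k)$ we get

$$\|\bar x-N_k\bar x\|\le2\|x^k-\bar x\|+\|(I-M_k)\xi^k\|+2(K+1)\varepsilon_m.$$

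Thus every sufficiently large index in the sum (2.2) satisfies

$$\|\xi^k-\xi^{k+1}\|=\alpha_k\|(I-M_k)\xi^k\|\ge\alpha_k\delta/2,$$

which proves (2.2). If $\sum_k\alpha_k=+\infty$, then $N_k\bar x\to\bar x$ along a subsequence. By the Arzelà-Ascoli theorem, a further subsequence of the operators converges pointwise, and its limit fixes $\bar x$. □

**Remark.** If all matrices in $\mathcal M$ are *av*, the theorem holds for all $\alpha_k\in[0,1]$. Indeed, they are $\theta$-*av* for a common $\theta$, and we may use the operators $I-\theta^{-1}(I-N_k)$ with parameters $\theta\alpha_k$. Note also that $\bar x$ need not be the point $z$ of (1.3).

The next theorem shows that (1.3) cannot be weakened if every speed of approximation is to be allowed.

**Theorem 2.2** *Let $\{N_b\}_{b\in B}$ be a family of finite type indexed by a metric space, and let $a\in B$. The following are equivalent.*

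*(a) There is $z$ with $d(z,\operatorname{Fix}N_b)\to0$ as $b\to a$, the value $b=a$ included.*

*(b) Every sequence (1.1) with $N_k=N_{b_k}$, $b_k\to a$ and $\sup_k\alpha_k<1$ converges.*

*Proof.* Theorem 2.1 gives (a)⇒(b). For the converse, take $\alpha_k\equiv1/2$ and build a sequence in stages. Let stage $j$ start at $u^j$, let $B_j$ be the closed ball of radius $1/j$ about $a$, and put

$$\delta_j=\sup_{b\in B_j}\min\{1,d(u^j,\operatorname{Fix}N_b)\}.$$

Choose $b\in B_j$ with $d(u^j,\operatorname{Fix}N_b)\ge\delta_j/2$. Apply $(I+N_b)/2$ at least once, and continue until the iterate is at distance at least $\delta_j/4$ from $u^j$. Lemma 1.1 guarantees that this happens. Call this iterate $u^{j+1}$.

By (b), $u^j$ converges to some $z$, so $\delta_j\to0$. For large $j$ and all $b\in B_j$ we then have $d(z,\operatorname{Fix}N_b)\le\|z-u^j\|+\delta_j$. □

We now determine how far the finiteness of $\mathcal M$ can be relaxed when the matrices are symmetric. This is the case of gradient steps: if $f$ is twice continuously differentiable with Hessians in the set $\mathcal G$ below, then $I-\nabla f$ is of type $\mathcal M$.

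**Theorem 2.3** *Let $\mathcal G$ be any nonempty set of symmetric $n\times n$ matrices with eigenvalues in $[0,2]$. Let $\mathcal K$ be the convex cone generated by $\mathcal G$, and put $\mathcal M=\{I-G:G\in\mathcal G\}$. The following are equivalent.*

*(a) The sequence (1.1) converges whenever the $N_k$ are of type $\mathcal M$, (1.3) holds and $\sup_k\alpha_k<1$.*

*(b) The sequence $x^0=0$, $x^{k+1}=x^k-\frac12G_k(x^k-y^k)$ is bounded whenever $G_k\in\mathcal G$ and $y^k\to0$.*

*(c) There is $L$ such that*

$$\|G\xi\|\le L\|(G+G')\xi\|\qquad\text{for all }G,G'\in\mathcal K,\ \xi\in R^n. \tag{2.5}$$

*(d) There are finitely many vectors $a_1,\dots,a_r$ such that every $G\in\mathcal G$ has the form $\sum_it_ia_ia_i^T$ with all $t_i\ge0$.*

*Proof.* (a)⇒(b). The operator $x\mapsto x-G_k(x-y^k)$ is of type $\mathcal M$ and fixes $y^k$.

(b)⇒(c). Put $\mathcal S=\{I-G/2:G\in\mathcal G\}$. We claim that finite sequences generated by $\mathcal S$ from unit vectors have uniformly bounded length.

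Otherwise, for each $j$ there is one of length at least $j^2$. Use its matrices in reverse order in (2.3), with $z=0$. By symmetry, the backward sequence in (2.4) can then be taken to be the given sequence. Choose $y^l$ of norm $1/j$ in the direction of $w^{l+1}-w^l$, with $y^l=0$ if this difference vanishes. The resulting block of steps is an affine map $x\mapsto\Phi x+e$ with $\|e\|\ge j$. Changing the signs of all the $y^l$ gives $x\mapsto\Phi x-e$. From any starting point, one of these two blocks ends at a point of norm at least $j$. Joining such blocks for $j=1,2,\dots$ contradicts (b).

The claim allows us to define the seminorm $\ell\le L\|\cdot\|$ as in Lemma 1.3, and (1.5) holds for $S\in\mathcal S$. Fix $\xi$ and a subgradient $p$ of $\ell$ at $\xi$. Then $\|p\|\le L$, and for $G\in\mathcal G$

$$\tfrac12\|G\xi\|\le\ell(\xi)-\ell(\xi-\tfrac12G\xi)\le\tfrac12\langle p,G\xi\rangle.$$

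By the triangle inequality, $\|G\xi\|\le\langle p,G\xi\rangle$ for every $G\in\mathcal K$. Hence

$$\|G\xi\|+\|G'\xi\|\le\langle p,(G+G')\xi\rangle\le L\|(G+G')\xi\|.$$

(c)⇒(d). Call a set of matrices *finitely covered* if it lies in the cone generated by finitely many matrices $aa^T$. We prove by induction on the dimension that every convex cone $\mathcal K$ of positive semidefinite matrices satisfying (2.5) is finitely covered.

We may assume that $\mathcal K$ is closed. Its matrices of trace 1 form a compact set, so it suffices to show that each such matrix $G^0$ has a finitely covered neighbourhood in $\mathcal K$.

If $G^0$ is positive definite, it has a neighbourhood in the space of symmetric matrices that is a polytope with positive definite vertices. Each vertex is a finite sum of matrices $aa^T$, so this neighbourhood is finitely covered. This also settles dimension one.

Otherwise let $V=\ker G^0$ and $U=V^\perp$, so that $0<\dim V<n$. Relative to $U\oplus V$, write

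$$G=\begin{pmatrix}G_{11}&G_{12}\\G_{12}^T&G_{22}\end{pmatrix},\qquad G^0=\begin{pmatrix}G^0_{11}&0\\0&0\end{pmatrix},$$

where $G^0_{11}$ is positive definite. Take $G,G'\in\mathcal K$ and $v\in V$, and put $H=G+G'$. For $t>0$ let

$$u_t=-(H_{11}+tG^0_{11})^{-1}H_{12}v\in U.$$

As $t\to\infty$, we have $u_t\to0$ and

$$(H+tG^0)(u_t+v)=H_{12}^Tu_t+H_{22}v\to H_{22}v.$$

Apply (2.5) to $G$ and $G'+tG^0$ at the vector $u_t+v$. In the limit,

$$\|Gv\|\le L\|(G_{22}+G'_{22})v\|. \tag{2.6}$$

This has two consequences. First, the cone of blocks $G_{22}$ satisfies (2.5) on $V$. By induction there are finitely many unit vectors $a_i\in V$, independent of $G$, with

$$G_{22}=\sum_it_ia_ia_i^T,\qquad t_i\ge0,\qquad\sum_it_i=\operatorname{tr}G_{22}.$$

Second, taking $G'=0$ gives $\|G_{12}v\|\le L\|G_{22}v\|$. Thus $G_{12}=XG_{22}$ for a linear map $X:V\to U$ with $\|X\|\le L$: define $X(G_{22}v)=G_{12}v$, and $X=0$ on $\ker G_{22}$.

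Let $c_j$ be the vertices of a fixed cube in $U$ containing the ball of radius $L$ about 0. Write $Xa_i=\sum_j\lambda_{ij}c_j$ as a convex combination, and set

$$R=\sum_{i,j}t_i\lambda_{ij}(c_j+a_i)(c_j+a_i)^T.$$

The vectors $c_j+a_i$ do not depend on $G$, and

$$R_{22}=G_{22},\qquad R_{12}=XG_{22}=G_{12},\qquad\|R_{11}\|\le\max_j\|c_j\|^2\operatorname{tr}G_{22}.$$

So the only nonzero block of $G-R$ is $G_{11}-R_{11}$, and it tends to $G^0_{11}$ as $G\to G^0$. For $G$ near $G^0$, this block lies in a fixed finitely covered neighbourhood of the positive definite matrix $G^0_{11}$. Since $G=R+(G-R)$, the induction is complete.

(d)⇒(a). Choose $\theta$ with $\sup_k\alpha_k<\theta<1$. Choose a polytope $\Pi$ of symmetric matrices with

$$\{G:\|G\|\le2\}\subset\Pi\subset\{G:\|G\|\le2/\theta\}.$$

The intersection of $\Pi$ with the cone generated by the $a_ia_i^T$ is a polytope containing $\mathcal G$. Its vertices $H_j$ satisfy $\|I-\theta H_j\|\le1$. The operators $I-\theta(I-N_k)$ are therefore of finite type, and Theorem 2.1 applies to them with parameters $\alpha_k/\theta$. □

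**Remark.** The implication (d)⇒(c) is a bound of the kind known for scaled pseudoinverses [14, 24], and (c)⇒(d) is a converse to it. Likewise, (b)⇒(d) is a converse to boundedness theorems of Meshulam's kind.

Having finitely many kernels is not enough for (d). For $0<s<2$, consider

$$G_\varepsilon=\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon^s\end{pmatrix},\qquad0\le\varepsilon\le\tfrac12 .$$

All these matrices except $G_0$ are positive definite. If $s\le1$, then (d) holds with the vectors $(1,0)$, $(0,1)$ and $(1,1)$. If $s>1$, then (2.6) fails with $G^0=G_0$ and $G'=0$, so some sequence in (b) is unbounded.

## 3 Applications

We first collect families of finite type. *Piecewise affine* means affine on each of finitely many polyhedra covering $R^n$.

**Lemma 3.1** *(i) If $N$ and $N'$ are of finite types $\mathcal M$ and $\mathcal M'$, then $NN'$ is of type $\{MM':M\in\mathcal M,\ M'\in\mathcal M'\}$.*

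*(ii) A piecewise affine ne operator is of finite type.*

*(iii) Fix $a_1,\dots,a_r\in R^n$. Let $\mathcal P$ consist of the projections onto the subspaces $\bigcap_{i\in J}a_i^\perp$, $J\subset\{1,\dots,r\}$. Suppose that*

$$f(x)=\sum_{i=1}^rg_i(\langle a_i,x\rangle) \tag{3.1}$$

*is proper, where the $g_i$ are arbitrary proper closed convex functions on $R$. Then $(I+\partial f)^{-1}$ is of type $\mathcal P$. In particular, so is the projection onto any nonempty polyhedron with normals among the $a_i$.*

*Proof.* Part (i) follows by multiplying convex combinations. For (ii), the full-dimensional pieces cover $R^n$ and their linear parts have norm at most 1. Cut the segment $[x,y]$ into parts lying in such pieces and add the increments.

For (iii), first let the $g_i$ be finite and differentiable. If $p,p'$ are the images of $x,x'$, monotonicity of the $g_i'$ gives $t_i\ge0$ with

$$p-p'=\Big(I+\sum_it_ia_ia_i^T\Big)^{-1}(x-x').$$

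For $H$ positive definite,

$$(H+taa^T)^{-1}=H^{-1}-\frac{t}{1+t\langle a,H^{-1}a\rangle}H^{-1}aa^TH^{-1}.$$

For $0\le t\le\tau$, this is a convex combination of its values at $0$ and $\tau$. Apply this to each $t_i$ in turn, with $\tau\ge\max_it_i$. The inverse above then lies in the convex hull of the matrices $(I+\tau\sum_{i\in J}a_ia_i^T)^{-1}$. These tend to the members of $\mathcal P$ as $\tau\to\infty$, so it lies in $\operatorname{conv}\mathcal P$. This is a form of the convex hull property of weighted least squares [6].

In general, replace the $g_i$ by their Moreau envelopes. The resulting functions increase to $f$, so their proximal maps converge pointwise to that of $f$ [23, Chapters 7 and 12]. Type $\mathcal P$ passes to the limit because $\operatorname{conv}\mathcal P$ is compact. □

### 3.1 Applications to maximal monotone operators

Write $J_T=(I+T)^{-1}$, and consider the relaxed proximal point algorithm with a changing objective:

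$$x^{k+1}=(1-\rho_k)x^k+\rho_kJ_{c_k\partial f_k}x^k. \tag{3.2}$$

**Corollary 3.1** *Let all $f_k$ have the form (3.1) with the same vectors $a_i$. Let $c_k>0$, $\rho_k\ge0$ and $\sup_k\rho_k<2$. If the $f_k$ have minimizers forming a bounded sequence, then (3.2) is bounded. If they have minimizers forming a convergent sequence, then (3.2) converges.*

*Proof.* By Lemma 3.1, $N_k=2J_{c_k\partial f_k}-I$ is of type $\{2P-I:P\in\mathcal P\}$. Apply Theorem 2.1 with $\alpha_k=\rho_k/2$. □

In the convergent case, the limit minimizes $f$ if $c_k\equiv c$, $\sum_k\rho_k=+\infty$ and $J_{c\partial f_k}\to J_{c\partial f}$ pointwise. The scalar functions $g_i$ may change arbitrarily with $k$. The form (3.1) includes linear constraints, least squares, $\ell^1$ and entropy terms, and the usual barriers and penalties of linear programming.

Next let $T$ be maximal monotone with a graph that is a finite union of polyhedra. Then $J_T$ is piecewise affine. The operators $x\mapsto2J_T(x+b)-x$ have a common finite type, and their fixed point sets are $T^{-1}(b)$. Let $B\ni0$ be any set of admissible perturbations. By Theorem 2.2, their KM iterations converge for all $b_k\to0$ in $B$ and all $\sup_k\alpha_k<1$ exactly when $T^{-1}$, restricted to $B$ near 0, has a selection continuous at 0.

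### 3.2 Applications to the variational inequality problem

We seek $z\in C(b)$ such that $\langle f(z),y-z\rangle\ge0$ for all $y\in C(b)$. The map $f$ is $\nu$-*co-coercive*, with $\nu>0$, if $\langle f(x)-f(y),x-y\rangle\ge\nu\|f(x)-f(y)\|^2$ for all $x,y$. The perturbed projection method of [27] is

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kP_{C(b_k)}(x^k-\gamma_kf(x^k)). \tag{3.3}$$

**Corollary 3.2** *Let $f$ be piecewise affine and $\nu$-co-coercive on $R^n$, and let the problem on $C(b)$ have a solution. Suppose that $C(b_k)\ne\emptyset$, $b_k\to b$, $\inf_k\gamma_k>0$, $\gamma_k\le2\nu$, $\sup_k\alpha_k<1$ and $\sum_k\alpha_k=+\infty$. Then (3.3) converges to a solution.*

*Proof.* Each $I-\gamma_kf$ is a convex combination of $I$ and the *ne* operator $I-2\nu f$. So the operators $N_k=P_{C(b_k)}(I-\gamma_kf)$ are of finite type. The fixed points of $N_k$ are the solutions on $C(b_k)$.

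To verify (1.3), take a solution $z$ on $C(b)$ and put

$$Ux=x-\nu(f(x)-f(z)),\qquad U_kx=P_{C(b_k)}(x-\nu f(z)).$$

Then $Uz=z$. The fixed points of $U_k$ are the minimizers of $\langle f(z),\cdot\rangle$ on $C(b_k)$, so $d(z,\operatorname{Fix}U_k)\le\kappa\|b_k-b\|$ by Lemma 1.2(iii).

The operators $2U-I$ and $2U_k-I$ have a finite type independent of $k$. Use them alternately in (2.1), with parameter $1/2$. The orbit of $z$ under the *av* operator $U_kU=P_{C(b_k)}(I-\nu f)$ then stays within $K\kappa\|b_k-b\|$ of $z$. By Lemma 1.1 it converges to a solution on $C(b_k)$, and (1.3) follows.

Finally, every cluster operator of $\{N_k\}$ is $P_{C(b)}(I-\gamma f)$ for some $\gamma>0$. Theorem 2.1 gives the result. □

### 3.3 Applications to the split feasibility problem

Let $A\ne0$ be a matrix. Let $C_k=\{x:Dx\le b_k\}$ and $Q_k=\{y:Ey\le e_k\}$ be nonempty, and suppose that

$$\varepsilon_k=\|b_k-b\|+\|e_k-e\|\to0.$$

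Denote the limiting polyhedra by $C$ and $Q$. The perturbed form [27] of Byrne's CQ algorithm [8] is

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_kx^k,\qquad T_k=P_{C_k}\big(I+\gamma A^T(P_{Q_k}-I)A\big). \tag{3.4}$$

**Corollary 3.3** *Let $0<\gamma<2/\|A\|^2$, $\alpha_k\in[0,1]$ and $\sum_k\alpha_k=+\infty$. Then (3.4) converges to a minimizer $\bar x$ of $d(Ax,Q)$ over $C$. In particular, $A\bar x\in Q$ if the limiting problem is consistent. If moreover $\inf_k\alpha_k>0$ and $\varepsilon_k=O(k^{-s})$ for some $s>0$, then $\|x^k-\bar x\|=O(k^{-s})$.*

*Proof.* By Lemma 3.1, the $T_k$ are of a type consisting of finitely many matrices $P(I-\gamma A^T(I-P')A)$, where $P,P'$ are orthogonal projections. These matrices are *av*. If $T$ is the operator associated with $C$ and $Q$, Lemma 1.2(ii) gives $\sup_x\|T_kx-Tx\|=O(\varepsilon_k)$.

The fixed points of $T_k$ are the minimizers of $d(Ax,Q_k)$ on $C_k$. Hence

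$$\operatorname{Fix}T_k=\{x\in C_k:Ax-g_k\in Q_k\}\neq\emptyset,$$

where $g_k$ is the point of least norm in the polyhedron $AC_k-Q_k$. Elimination of variables describes this polyhedron by a fixed matrix and a right-hand side linear in $(b_k,e_k)$. By Lemma 1.2(ii), $g_k$ is within $O(\varepsilon_k)$ of the corresponding point of $AC-Q$. By Lemma 1.2(i), $\operatorname{Fix}T_k$ is then within Hausdorff distance $O(\varepsilon_k)$ of $F=\operatorname{Fix}T$. Theorem 2.1 and its remark give $x^k\to\bar x\in F$.

For the rate, $T$ is piecewise affine, so Robinson's theorem [21] gives $d(x,F)\le\kappa'\|x-Tx\|$ on a ball containing the iterates. Together with (1.4) and $\inf_k\alpha_k>0$, this yields $q<1$ with

$$d(x^{k+1},F)\le q\,d(x^k,F)+O(\varepsilon_k).$$

Thus $d(x^k,F)=O(k^{-s})$. Applying (2.1) from index $k$ on, with $z=P_Fx^k$, we conclude that

$$\|x^k-\bar x\|\le2d(x^k,F)+O\big(\sup_{l\ge k}\varepsilon_l\big)=O(k^{-s}).\qquad□$$

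For errors of order $k^{-s}$ and constant $\alpha_k$, the summability condition of [27] requires $s>1$. Here every $s>0$ is allowed, and the iterates inherit the rate of the data.

### 3.4 Applications to the convex feasibility problem

For $i=1,\dots,m$, let $C_{i,k}=\{x:D_ix\le b_{i,k}\}$ be nonempty, with $b_{i,k}\to b_i$ and limiting polyhedra $C_i$. Put $R_{i,k}=2P_{C_{i,k}}-I$.

**Corollary 3.4** *Let $\sup_k\alpha_k<1$.*

*(i) Suppose that $\bigcap_iC_i\ne\emptyset$. For any indices $i_k$, the sequence (1.1) with $N_k=R_{i_k,k}$ converges. Its limit lies in every $C_i$ for which $\sum_{k:i_k=i}\alpha_k=+\infty$.*

*(ii) Suppose that $C_{1,k}\cap C_{2,k}\ne\emptyset$ for all $k$ and $\sum_k\alpha_k=+\infty$. The Douglas-Rachford sequence (1.1) with $N_k=R_{1,k}R_{2,k}$ converges to a point $\bar x$ with $P_{C_2}\bar x\in C_1\cap C_2$.*

*Proof.* Both families are of finite type. In (i), every $z\in\bigcap_iC_i$ satisfies (1.3), and (2.2) locates the limit. In (ii), Lemma 1.2(i) applied to $C_{1,k}\cap C_{2,k}\subset\operatorname{Fix}N_k$ gives (1.3). The limiting fixed point equation is $P_{C_1}(2P_{C_2}\bar x-\bar x)=P_{C_2}\bar x$. □

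In (ii) it matters that (1.3) asks for only one point. For $C_1=(-\infty,b]$ and $C_2=[0,+\infty)$, the fixed point set is $[0,b]$ when $b>0$, but $(-\infty,0]$ when $b=0$.

Finally, Theorem 2.3 identifies the classes of sets, closed under homotheties, for which no rate is needed.

**Theorem 3.1** *Let $\mathcal C$ be a class of nonempty closed convex subsets of $R^n$, closed under all maps $x\mapsto tx+y$ with $t\ne0$ and $y\in R^n$. The following are equivalent.*

*(a) The sequence $x^{k+1}=P_{C_k}x^k$ converges whenever $C_k\in\mathcal C$ and $d(0,C_k)\to0$.*

*(b) All members of $\mathcal C$ are polyhedra with normals in one finite set.*

*Proof.* Lemma 3.1 and Theorem 2.1 give (b)⇒(a).

Assume (a). For $C\in\mathcal C$, consider its relative interior points and those relative boundary points at which it has a unique supporting hyperplane within $\operatorname{aff}C$. At such a point $p$, the tangent cone $\Gamma$ is the subspace parallel to $\operatorname{aff}C$ or a half of that subspace. Let $\mathcal W$ be the set of all subspaces $W=\Gamma\cap(-\Gamma)$ obtained in this way.

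We have $P_{y+W}=P_{y-\Gamma}P_{y+\Gamma}$. The sets $y\pm t(C-p)$ belong to $\mathcal C$, contain $y$, and increase with $t>0$ to dense subsets of $y\pm\Gamma$. Hence $P_{y+W}$ is a pointwise limit of products of two projections onto members of $\mathcal C$ containing $y$.

Suppose $\mathcal W$ is infinite. Then $\{2(I-P_W):W\in\mathcal W\}$ violates (d) of Theorem 2.3, since otherwise each $W^\perp$ would be spanned by some of the $a_i$. So there are $W_k\in\mathcal W$ and $y^k\to0$ for which $u^{k+1}=P_{y^k+W_k}u^k$ is unbounded. Replace step $k$ by two projections as above, with error at most $2^{-k}$ at $u^k$. By nonexpansiveness, the new sequence starting at $u^0$ satisfies $\|x^{2k}-u^k\|\le2$. This contradicts (a).

Thus $\mathcal W$ is finite, so the affine hulls and the tangent hyperplanes within them have finitely many directions. Within its affine hull, a closed convex set is the intersection of its tangent half-spaces [22, Theorem 18.8]. This proves (b). □

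## 4 Further discussions

The hypothesis $\sup_k\alpha_k<1$ cannot be replaced by the condition $\sum_k\alpha_k(1-\alpha_k)=+\infty$ of the classical KM theorem. Given any positive $\alpha_k\to1$, take on the real line

$$N_kx=2y^k-x,\qquad y^k=(-1)^{k+1}\frac{1-\alpha_k}{\alpha_k}.$$

These operators are of type $\{-1\}$ and their fixed points $y^k$ tend to 0, yet $x^k=(-1)^k$ satisfies (1.1).

Theorem 2.1 does not require symmetry, but the characterization in Theorem 2.3 does. We have not found an algebraic description of all admissible sets of nonsymmetric matrices. We have also not tried to optimize $K$, which by (2.4) is governed by the longest path that the transposed matrices generate from a unit vector. Estimating it for the structured matrices of image reconstruction would make (2.1) a quantitative error bound.

## References

[1] Aharoni R, Duchet P and Wajnryb B 1984 Successive projections on hyperplanes *J. Math. Anal. Appl.* **103** 134-8

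[2] Attouch H, Cabot A and Czarnecki M-O 2018 Asymptotic behavior of nonautonomous monotone and subgradient evolution equations *Trans. Amer. Math. Soc.* **370** 755-90

[3] Bauschke H H and Combettes P L 2017 *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* 2nd edn (Cham: Springer)

[4] Bauschke H H and Tung T T 2025 On a result by Meshulam *Preprint*

[5] Bauschke H H and Tung T T 2026 Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces arXiv:2602.00544

[6] Ben-Tal A and Teboulle M 1990 A geometric property of the least squares solution of linear equations *Linear Algebra Appl.* **139** 165-70

[7] Borwein J, Reich S and Shafrir I 1992 Krasnoselski-Mann iterations in normed spaces *Canad. Math. Bull.* **35** 21-8

[8] Byrne C 2002 Iterative oblique projection onto convex sets and the split feasibility problem *Inverse Problems* **18** 441-53

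[9] Censor Y, Motova A and Segal A 2007 Perturbed projections and subgradient projections for the multiple-sets split feasibility problem *J. Math. Anal. Appl.* **327** 1244-56

[10] De Bernardi C A and Miglierina E 2019 A variational approach to the alternating projections method arXiv:1907.13402

[11] De Bernardi C A and Miglierina E 2020 Regularity and stability for a convex feasibility problem arXiv:2007.12486

[12] Dupuis P and Ishii H 1991 On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications *Stochastics* **35** 31-62

[13] Dupuis P and Ramanan K 1999 Convex duality and the Skorokhod problem I *Probab. Theory Related Fields* **115** 153-95

[14] Forsgren A and Sporre G 2001 On weighted linear least-squares problems related to interior methods for convex quadratic programming *SIAM J. Matrix Anal. Appl.* **23** 42-56

[15] Güntürk C S and Thao N T 2019 Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements arXiv:1901.07516

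[16] Hoffman A J 1952 On approximate solutions of systems of linear inequalities *J. Res. Nat. Bur. Standards* **49** 263-5

[17] Krejčí P and Vladimirov A 2003 Polyhedral sweeping processes with oblique reflection in the space of regulated functions *Set-Valued Anal.* **11** 91-110

[18] Mangasarian O L and Shiau T-H 1987 Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems *SIAM J. Control Optim.* **25** 583-95

[19] Meshulam R 1996 On products of projections *Discrete Math.* **154** 307-10

[20] Reem D and Censor Y 2026 On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging arXiv:2607.25797

[21] Robinson S M 1981 Some continuity properties of polyhedral multifunctions *Math. Programming Stud.* **14** 206-14

[22] Rockafellar R T 1970 *Convex Analysis* (Princeton: Princeton University Press)

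[23] Rockafellar R T and Wets R J-B 1998 *Variational Analysis* (Berlin: Springer)

[24] Stewart G W 1989 On scaled projections and pseudoinverses *Linear Algebra Appl.* **112** 189-93

[25] Vladimirov A, Elsner L and Beyn W-J 2000 Stability and paracontractivity of discrete linear inclusions *Linear Algebra Appl.* **312** 125-34

[26] Xu H-K 2006 A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem *Inverse Problems* **22** 2021-34

[27] Yang Q and Zhao J 2006 Generalized KM theorems and their applications *Inverse Problems* **22** 833-44

[28] Yen N D 1995 Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint *Math. Oper. Res.* **20** 695-708
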